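\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\proofname}{\textup{\textbf{Proof}}}
\newcommand{\PE}{\mathcal{P}_E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Block Descent Proof of the Exact Penalty Property\\
for Masked Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked symmetric nonnegative matrix factorization (Masked SymNMF) fits $UU^T$
to the observed entries of a symmetric matrix. Alternating algorithms fit
$UV^T$ instead and penalize $\|U-V\|_F^2$. Liu, Gu, and Zhang proved that this
penalty is exact: under an explicit bound on the penalty parameter, a critical
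point has $U=V$. This paper gives a shorter proof. If $U\neq V$, optimality in
$U$ alone makes the quadratic form of the residual smaller at $U$ than at $V$.
Exchanging the factors leaves this form unchanged, which is a contradiction.
The argument uses one partial gradient and the expansion of a square. It needs
no multipliers and no identity coupling the two optimality conditions. We also
obtain a threshold, depending only on the observed data, above which every
critical point is symmetric.
\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Background and Motivation}

\textbf{Symmetric Nonnegative Matrix Factorization (SymNMF)} approximates the
adjacency matrix $X$ of a network by $UU^T$ with $U\ge0$, and reads community
memberships from the rows of $U$~\cite{kuang}. When part of the network is
unobserved, \textbf{Masked SymNMF}~\cite{liu} measures the error on the known
entries only. Both models become convex in each block if $UU^T$ is replaced by
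$UV^T$ and the term $\frac\lambda2\|U-V\|_F^2$ is added. One then has to show
that a finite $\lambda$ already forces $U=V$ at critical points.

Zhu et al.~\cite{zhu} and Li et al.~\cite{li} proved this for fully observed
matrices. The masked statement is the main theorem of Liu, Gu, and
Zhang~\cite[Theorem~1]{liu}. It is also covered by a theorem of Yang et
al.~\cite[Theorem~3.1]{yang}, which allows more general measurements and
regularizers. The proofs in \cite{zhu,li,liu} introduce a multiplier for each
factor, subtract the two stationarity equations, pair the result with $U-V$,
and rearrange it into symmetric and skew-symmetric contributions.

The shortest earlier proof known to us is that of Hu~\cite{hu}, who condenses
this calculation into one identity, valid for general transpose-symmetric
losses. It yields a weaker sufficient condition, stated in terms of the
residual. Hu credits that condition to an earlier paper of Hu et al., which we
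know only through the account in~\cite{hu}.

In this paper we estimate a single block and let symmetry finish the proof.
The idea comes from two classical sources. A projected gradient step with step
size below $2/L$ decreases a function whose curvature is at most
$L$~\cite{goldstein,levitin}. A decreasing function in turn rules out orbits
of period two, a principle that Marcus and Westervelt~\cite{marcus} used for
neural networks with symmetric weights. These works supply motivation only,
and no cited result is used in our proofs.

\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Theorem~1]{liu} at full strength from a three-line
descent estimate (Lemma~\ref{lem1} and Theorem~\ref{thm1}). The same proof
works under the weaker residual condition of~\cite{hu}.
\item We deduce the rule for choosing $\lambda$ in \cite[Theorem~2]{liu}
(Corollary~\ref{cor1}), and a rule that involves no initialization and covers
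all critical points (Corollary~\ref{cor2}).
\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec2} fixes the model and the notation. Section~\ref{sec3} gives
the proof, compares it with earlier ones, and derives the rules for $\lambda$.
Section~\ref{sec4} tests the hypotheses on two examples, and
Section~\ref{sec5} concludes.

\section{Masked SymNMF Model}\label{sec2}

\subsection{Problem Statement}

Let $X\in\mathbb R^{n\times n}$ be symmetric, and let
$E\subseteq[n]\times[n]$ be a symmetric set of observed positions. The
operator $\PE$ replaces the entries outside $E$ by zero. Symmetry of $E$ is
used implicitly in the proof in~\cite{liu}, and the theorem is false without
it (Section~\ref{sec41}). We write $\ip{P}{Q}=\operatorname{Tr}(P^TQ)$, and
$\sigma_n(\cdot)$ for the smallest eigenvalue of a symmetric matrix.

For $U,V\in\mathbb R^{n\times r}$ and $\lambda>0$, the symmetric model and its
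asymmetric relaxation are
\begin{align}
&\min_{U\ge0}\ \tfrac12\|\PE(X-UU^T)\|_F^2,\label{sym}\\
&\min_{U,V\ge0}\ f(U,V)=\tfrac12\|\PE(X-UV^T)\|_F^2
  +\tfrac\lambda2\|U-V\|_F^2.\label{asym}
\end{align}
Given a pair $(U,V)$, we set
\[
A=\PE(X),\qquad M=\PE(UV^T),\qquad R=M-A,\qquad D=U-V,
\]
and we denote the quadratic form of the residual $R$ by
\[
q(W)=\ip{W}{RW},\qquad W\in\mathbb R^{n\times r}.
\]
Because $X$ and $E$ are symmetric, exchanging $U$ and $V$ transposes $M$ and
$R$. Hence \emph{the exchange changes neither $f$ nor $q$}.

\subsection{Critical Points}

A feasible point is critical if the derivative of the objective toward every
feasible point is nonnegative. By the definition of the subdifferential of an
indicator function, this is the notion used in~\cite{liu}. The gradient of $f$
in its first argument is $RV+\lambda D$, so the condition for the first block
reads
\begin{equation}\label{opt}
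\ip{RV+\lambda D}{W-U}\ge0\qquad\text{for all }W\ge0.
\end{equation}
Since $f(U,V)=f(V,U)$, a pair $U,V\ge0$ is critical for \eqref{asym} exactly
when both $(U,V)$ and $(V,U)$ satisfy \eqref{opt}.

When $U=V$, we have $D=0$, and the gradient of the objective in \eqref{sym} is
$2RU$. In that case \eqref{opt} says precisely that $U$ is critical for
\eqref{sym}.

\section{Equivalence Proof and Choice of Penalty}\label{sec3}

\subsection{Exact Penalty Property}\label{sec31}

\begin{lemma}[One-Block Descent]\label{lem1}
If $U,V\ge0$ satisfy \eqref{opt}, then
\[
q(U)-q(V)\le q(D)-2\lambda\|D\|_F^2.
\]
\end{lemma}

\begin{proof}
Expanding $q(V+D)$ gives
\[
q(U)-q(V)=q(D)+\ip{D}{RV}+\ip{V}{RD}.
\]
The first cross term is at most $-\lambda\|D\|_F^2$, by \eqref{opt} with
$W=V$. The second is no larger than the first, by the Cauchy--Schwarz
inequality:
\begin{equation}\label{cs}
\ip{V}{RD}-\ip{D}{RV}=\ip{R}{VU^T-UV^T}=\ip{M}{M^T}-\|M\|_F^2\le0.
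\end{equation}
In the last equality, $A$ drops out because it is symmetric, and $VU^T-UV^T$
may be masked because $M$ vanishes outside $E$.
\end{proof}

\begin{theorem}\label{thm1}
Let $(U,V)$ be a critical point of \eqref{asym}. Assume that
\begin{equation}\label{hyp}
\|\PE(UV^T)\|_F<2\lambda+\sigma_n(\PE(X)),
\end{equation}
or merely that
\begin{equation}\label{weak}
q(W)<2\lambda\|W\|_F^2\qquad\text{for all }W\ne0.
\end{equation}
Then $U=V$, and $U$ is a critical point of \eqref{sym}.
\end{theorem}

\begin{proof}
Every column $w$ of $W$ satisfies
$w^TMw-w^TAw\le(\|M\|_F-\sigma_n(A))\|w\|_2^2$, so \eqref{hyp} implies
\eqref{weak}.

If $U\neq V$, then Lemma~\ref{lem1} and \eqref{weak} give $q(U)<q(V)$. The
pair $(V,U)$ is also critical and has the same form $q$, so $q(V)<q(U)$ as
well. This is impossible. Hence $U=V$, and \eqref{opt} states that $U$ is
critical for \eqref{sym}.
\end{proof}

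With hypothesis \eqref{hyp}, this is \cite[Theorem~1]{liu}. Hypothesis
\eqref{weak} is the residual condition of~\cite{hu}, specialized to the
present model.

\subsection{Comparison with Earlier Proofs}

The closest earlier argument, that of~\cite{hu}, rests on the identity
\begin{equation}\label{old}
\ip{D}{\nabla_Uf-\nabla_Vf}
=2\lambda\|D\|_F^2-\tfrac12\ip{D}{(R+R^T)D}
+\tfrac12\ip{R-R^T}{UV^T-VU^T},
\end{equation}
which appears in expanded form in \cite{zhu,li,liu}. One computes both partial
gradients, verifies \eqref{old}, and controls its left side through the two
multipliers. None of these steps occurs in Section~\ref{sec31}. The expansion
of $q(V+D)$ takes the place of \eqref{old}, and the second block requires no
computation.

Two elementary facts are common to both routes: the Rayleigh bound, and the
sign in \eqref{cs}, which corresponds to the sign of the last term of
\eqref{old}. Adding Lemma~\ref{lem1} to its mirror image recovers the
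inequality $2\lambda\|D\|_F^2\le q(D)$ underlying the earlier proofs. The
simplification thus lies in the derivation. It is considerable relative to
\cite{zhu,li,liu}, and smaller relative to~\cite{hu}, whose proof is already
short and treats a wider class of models.

The descent argument also explains the threshold. Condition \eqref{opt} is
equivalent to
\[
U=\max\{V-\lambda^{-1}RV,\,0\},
\]
with the maximum taken entrywise. For symmetric $R$, this is a projected
gradient step on $q/2$ with step size $1/\lambda$, and \eqref{weak} is the
usual requirement that step size times curvature be less than $2$. By
\eqref{cs}, asymmetry of $R$ can only add to the decrease. A critical point
with $U\ne V$ would therefore be a cycle $V\to U\to V$ of strictly decreasing
steps.

\subsection{Choice of the Penalty Parameter}

The hypotheses of Theorem~\ref{thm1} involve the unknown critical point. We
now give two conditions that can be checked in advance.

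\begin{corollary}\label{cor1}
Let $U_0\ge0$ and $2\lambda>\|\PE(X-U_0U_0^T)\|_F$. If $(U,V)$ is a critical
point of \eqref{asym} with $f(U,V)\le f(U_0,U_0)$, then $U=V$ and $U$ is
critical for \eqref{sym}.
\end{corollary}

\begin{proof}
We have $\|R\|_F^2\le2f(U,V)\le2f(U_0,U_0)<4\lambda^2$, which gives
\eqref{weak}.
\end{proof}

This threshold is a special case of one in~\cite{hu}. By continuity of $f$, it
applies to every critical limit point of a descent method started at
$(U_0,U_0)$. It contains \cite[Theorem~2]{liu}, where the lower bound on
$2\lambda$ has the additional nonnegative term $\|A\|_2-\sigma_n(A)$. No bound
on the iterates and no assumption on the diagonal of the mask is needed.

We have not seen the next condition stated elsewhere.

\begin{corollary}\label{cor2}
If $4\lambda>\|\PE(X)\|_F-\sigma_n(\PE(X))$, then the critical points of
\eqref{asym} are exactly the pairs $(U,U)$ with $U$ critical for \eqref{sym}.
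\end{corollary}

\begin{proof}
Such pairs are critical by Section~\ref{sec2}. Conversely, let $(U,V)$ be
critical. Take $W=0$ in \eqref{opt} for $(U,V)$ and for $(V,U)$, and add. This
gives $2\ip{R}{M}+\lambda\|D\|_F^2\le0$. Since $M=R+A$, it follows that
\[
\|2R+A\|_F^2=4\ip{R}{M}+\|A\|_F^2\le\|A\|_F^2.
\]
For $W\neq0$ we therefore have
\[
2q(W)=\ip{W}{(2R+A)W}-\ip{W}{AW}
\le(\|A\|_F-\sigma_n(A))\|W\|_F^2<4\lambda\|W\|_F^2,
\]
and Theorem~\ref{thm1} applies.
\end{proof}

\section{Examples}\label{sec4}

Both examples have $n=2$ and $r=1$. Neither is needed for the proofs above.

\subsection{Role of the Symmetric Mask}\label{sec41}

Take $X=I$, $\lambda=1$, and the nonsymmetric set $E=\{(1,1),(1,2),(2,2)\}$.
Then $\PE(X)=I$ and
\[
2f(u,v)=(u_1v_1-1)^2+(u_2v_2-1)^2+(u_1v_2)^2+\|u-v\|_2^2.
\]
The sublevel sets are bounded because $u_i^2+v_i^2=(u_i-v_i)^2+2u_iv_i$, so a
minimizer over $u,v\ge0$ exists. Setting all four entries to $\sqrt{2/3}$
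shows that the minimum is at most $1/3$. At a minimizer we thus have
$\|M\|_F\le\sqrt2+\sqrt{2/3}<3$, which is \eqref{hyp}.

A zero entry would force $f\ge1/2$, so the minimizer is positive and the
gradient vanishes there. If $u=v$, however, then
$\partial_{u_1}f-\partial_{v_1}f=u_1v_2^2>0$. Hence $u\neq v$, and the
symmetry of $E$ cannot be dropped.

\subsection{Sharpness of the Constants}

Let all entries be observed. For $a>\lambda$, put $t=\sqrt{a-\lambda}$,
$U=(t,0)^T$, $V=(0,t)^T$, and
\[
X=\begin{pmatrix}-\lambda&a\\a&-\lambda\end{pmatrix},
\qquad\text{so that}\qquad
R=\begin{pmatrix}\lambda&-\lambda\\-a&\lambda\end{pmatrix}.
\]
Then $RV+\lambda D=0$ and $R^TU-\lambda D=0$, so $(U,V)$ is a critical point
with $U\ne V$. Here $\sigma_n(X)=-\lambda-a$. As $a$ decreases to $\lambda$,
\[
\|M\|_F-\sigma_n(X)\to2\lambda,\qquad \|X\|_F-\sigma_n(X)\to4\lambda.
\]
Thus, over all symmetric $X$, neither the coefficient $2$ in \eqref{hyp} nor
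the coefficient $4$ in Corollary~\ref{cor2} can be increased.

\section{Conclusion and Future Work}\label{sec5}

The exact penalty property of Masked SymNMF follows from a descent estimate
for one block and the symmetry between the two factors. The resulting
constants are optimal for general symmetric data. Our extremal example has
negative entries, and we leave open whether the constants can be improved for
adjacency matrices.

\end{document}
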